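# Lower Bounds on Field Size and on Quadratic Formulations for the Scalar Linear Network Coding Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path gain formulation of Subramanian and Thangaraj expresses scalar linear solvability of an acyclic network by linear and quadratic equations. In their examples, it often simplifies to fewer variables than there are edge-to-edge gains. We show that no formulation of degree 2 can do this in general. For every large $N$, we construct a network with at most $N$ edge-to-edge gains and in-degree at most 3 whose smallest field for a scalar linear solution has $2^{2^{\Omega(N\log N)}}$ elements. Repeated powering gives only $2^{2^{\Omega(N)}}$, and the new bound is optimal up to the constant in the top exponent. Consequently, every system of degree $d\ge2$ over GF(2) that is solvable in the same finite fields of characteristic 2 as this network needs $\Omega(N\log N/\log d)$ variables and as many nonlinear equations. In characteristic 2 with at most $h$ sources, $4\le h\le N$, we show that the worst-case field size is $2^{2^{\Theta(N\log h)}}$.

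**Index Terms.** Algebraic network coding, field size, lower bounds, path gains.

## I. Introduction

Network coding [1] allows the nodes of a network to combine the symbols they receive, and linear combinations suffice for multicast [2]. For general demands, Koetter and Médard [3] described the scalar linear solutions by polynomial equations in the edge-to-edge gains. If there are $N$ such gains, their system has $N$ variables and degree at most $N$.

Subramanian and Thangaraj [4] lowered the degree to 2 by taking the gains of source-sink paths as variables. There may be exponentially many paths, but the linear equations eliminate many variables. In several examples of [4], fewer than $N$ remain. Other reductions in the number of variables appear in [5]. It is natural to ask whether a better simplification, or a better choice of variables, always gives degree 2 with $O(N)$ variables.

In this work, we show that the answer is no. For large $N$ and $4\le h\le N$, we construct an acyclic network with at most $N$ gains and $h$ sources that is scalar-linearly solvable, but only over fields of characteristic 2 and size $2^{2^{\Omega(N\log h)}}$ (Theorem 9). A small system of low degree cannot force such a field. Hence any system of degree $d\ge2$ over GF(2) that is solvable in the same fields GF($2^s$) needs $\Omega(N\log h/\log d)$ variables and nonlinear equations (Theorem 11). Up to the constant in the top exponent, the field size is optimal in characteristic 2 for each such $h$. For $h=N$, it is optimal over all finite fields (Theorem 12).

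Field size has been studied extensively. For multicast, any field larger than the number of sinks suffices [6]. For general demands, Rasala Lehman and Lehman [7] found networks that need alphabets doubly exponential in a power of their size. Dougherty, Freiling and Zeger [8] encoded arbitrary polynomial systems in networks. An encoding of this kind, applied to repeated cubing, gives fields of size $2^{2^{\Omega(N)}}$, the best earlier bound in terms of $N$ that we know. For nonlinear codes there is no computable bound on the alphabet [9]. Upper bounds for the related problem of matroid representation are given in [10]. Our upper bounds use standard tools, and the main contribution is the construction.

An encoding that spends a constant number of edges on each scalar operation cannot reach $N\log N$, by the Bézout inequality. We use instead the fact that a path gain is a long product, while each edge can serve many paths. This produces many monomials of high degree at constant average cost.

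The construction borrows several ideas. The overlapping paths come from a variant of Hesse's graph [12], and they are kept from interfering by the induced matchings of Alon, Moitra and Sudakov [13]. The conversion of these monomials into one large power uses a sieve in the style of Eberly, Giesbrecht and Villard [14] and a powering method of Yao [15]. The passage from algebraic degree to a lower bound on size follows Strassen [11].

Section II fixes the model. Section III converts simple programs into networks. Section IV evaluates many path gains at once, and Section V uses them to complete the construction. The bounds on formulations and the matching upper bounds are in Section VI, and Section VII concludes.

## II. The Problem and Its Formulations

### A. Notation

We use the model of [4]. A network is a directed acyclic multigraph $G=(V,E)$ with unit-capacity edges and no isolated nodes. Each source has no incoming edge and produces one symbol. Each sink has no outgoing edge and demands one source symbol. A virtual edge enters each source, and a virtual edge leaves each sink.

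There is an *edge-to-edge gain* $\alpha_{e',e}$ whenever $\mathrm{head}(e')=\mathrm{tail}(e)$, virtual edges included. A network with $N$ gains has at most $N$ edges, $N$ sources and $N$ sinks. The coding vectors satisfy
$$\mathbf f_e=\sum_{e':\,\mathrm{head}(e')=\mathrm{tail}(e)}\alpha_{e',e}\,\mathbf f_{e'},\tag{1}$$
starting from unit vectors on the virtual source edges. The network is *solvable over* a field $F$ if the gains can be chosen in $F$ so that every virtual sink edge carries the demanded unit vector. Thus "solvable" always means scalar-linearly solvable.

Logarithms are to base 2, implied constants are absolute, and $[n]=\{1,\dots,n\}$.

### B. Formulations

*Definition 1:* A *formulation* of $G$ is a polynomial system over GF(2) that, for every $s\ge1$, has a solution over GF($2^s$) if and only if $G$ is solvable over GF($2^s$).

The definition is deliberately weak. The variables need have no meaning in the network, and the system need not be efficiently computable. It includes the following systems, read modulo 2.

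1. The edge-to-edge gain system [3] is obtained by expanding (1). It has at most $N^2$ equations of degree at most $N$, with coefficients in $\{0,\pm1\}$.
2. The path gain system [4] consists of linear no-interference conditions and quadratic edge compatibility conditions. It remains a formulation after any number of the simplification steps of [4].
3. The system (1) can be used directly, with the coding vectors on $E$ as extra variables. With $h$ sources, it has degree 2 and at most $N(h+1)$ variables.

## III. Networks from Programs

The gains of a network can be chosen independently, but we need to use one unknown in many places. We arrange this with projective gadgets of the von Staudt type, as in [8].

### A. Programs

A *program with $k\ge1$ inputs* has scalar unknowns and vector registers. The initial registers are $\mathbf 0$ and the basis vectors $X_1,\dots,X_k$ of $\mathcal X=F^k$. An *instruction*
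$$\mathbf w\leftarrow\mathbf u+x\mathbf v$$
creates a register from two earlier registers and an unknown $x$. A *test* requires $\mathbf w=\mathbf 0$. A solution over $F$ is an assignment of the unknowns that passes all tests. The *size* is the total number of unknowns, instructions and tests.

A program *imposes* a condition on some of its unknowns if, over every field, their values extend to a solution exactly when the condition holds. Conditions are combined by concatenating programs.

The test $X_1+\mu X_1=\mathbf 0$ imposes $\mu=-1$, so we can test equality of registers. The test $\nu X_1=X_1$ then supplies the constant 1. The tests
$$xX_1+yX_1=zX_1\qquad\text{and}\qquad x(yX_1)=zX_1$$
impose $z=x+y$ and $z=xy$, respectively, in constant size. The equation $xy=1$ imposes $x\ne0$ and supplies its inverse. By repeated squaring, an integer power $x^j$ of a nonzero unknown costs $O(\log(|j|+2))$.

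### B. Constructing the network

A *cell* is a node with a single outgoing edge, followed by a relay that distributes the symbol on this edge. A cell therefore carries one linear combination of the symbols carried by the cells or sources that feed it. We write $(c_1,\dots,c_j)\Rightarrow Y$ for a new sink that is fed by $c_1,\dots,c_j$ and demands $Y$.

Each register $\mathbf w$ receives a representative $\langle\mathbf w\rangle$, intended to carry $Z_0+\mathbf w$, and a helper $\overline{\mathbf w}$ that is reachable only from the sources $X_i$.

**Algorithm 1: Network Construction**

*Input:* A program with $k$ inputs.

1. Create sources $X_1,\dots,X_k,Z_0,Z_1,Z_2$.
2. For each source $Y\ne Z_0$, create a cell $C_Y$ fed by $Z_0$ and $Y$. Add the sinks $(C_Y,Y)\Rightarrow Z_0$ and $(C_Y,Z_0)\Rightarrow Y$.
3. Set $\langle\mathbf 0\rangle=Z_0$, $\overline{\mathbf 0}=X_1$, $\langle X_i\rangle=C_{X_i}$ and $\overline{X_i}=X_i$.
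4. For each unknown $x$, create a cell $\langle x\rangle$ fed by $C_{Z_1}$ and $Z_2$. Add the sink $(\langle x\rangle,Z_1,Z_2)\Rightarrow Z_0$.
5. For each instruction $\mathbf w\leftarrow\mathbf u+x\mathbf v$, in order, create:
   - a cell $\overline{\mathbf w}$ fed by $\overline{\mathbf u}$ and $\overline{\mathbf v}$;
   - a cell $c_1$ fed by $\langle\mathbf u\rangle$ and $C_{Z_1}$, with the sink $(c_1,\overline{\mathbf u})\Rightarrow Z_1$;
   - a cell $c_2$ fed by $\langle\mathbf v\rangle$ and $C_{Z_2}$, with the sink $(c_2,\overline{\mathbf v})\Rightarrow Z_2$;
   - a cell $\langle\mathbf w\rangle$ fed by $c_1,c_2,\langle x\rangle$, with the sink $(\langle\mathbf w\rangle,\overline{\mathbf w})\Rightarrow Z_0$.
6. For each test $\mathbf w=\mathbf 0$, add the sink $(\langle\mathbf w\rangle)\Rightarrow Z_0$.

*Output:* An acyclic network.

**Theorem 2:** For a program of size $\sigma$, the network has $k+3$ sources, in-degree at most 3 and $O(k+\sigma)$ gains. It is solvable over $F$ if and only if the program has a solution over $F$.

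*Proof:* The counts follow from the construction. Suppose the network has a solution, and consider the symbols it carries up to nonzero scalar factors.

The sinks of Step 2 force both coefficients in $C_Y$ to be nonzero. Rescaling a source symbol does not affect whether it lies in a given span. We may therefore assume that $C_{X_i}$ carries $Z_0+X_i$ and that $C_{Z_j}$ carries $Z_0-Z_j$. By Step 4, the cell $\langle x\rangle$ carries $Z_0-Z_1-xZ_2$ for a unique element $x\in F$. Assign this value to the unknown.

Every helper carries a vector in the span $\mathcal X$ of the $X_i$. We show by induction that $\langle\mathbf w\rangle$ carries $Z_0+\mathbf w$. This holds for the initial registers. In Step 5, the sink of $c_1$ forces its symbol to be a nonzero multiple of $Z_1$ modulo $\mathcal X$. Hence $c_1$ carries $Z_1+\mathbf u$, and likewise $c_2$ carries $Z_2+\mathbf v$. The symbol of $\langle\mathbf w\rangle$ has the form
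$$\beta_1(Z_1+\mathbf u)+\beta_2(Z_2+\mathbf v)+\beta_0(Z_0-Z_1-xZ_2).$$
Its sink forces $\beta_0\ne0$, $\beta_1=\beta_0$ and $\beta_2=x\beta_0$. The symbol is thus $\beta_0(Z_0+\mathbf u+x\mathbf v)$, as claimed. Step 6 now implies that every test holds.

Conversely, given a solution of the program, let the cells carry the symbols just listed, and let each helper created in Step 5 carry $\mathbf w$. Every cell then carries a combination of its inputs, and every demand is met. ∎

### C. An example

Consider the conditions
$$1+1=0,\qquad y=x^{3^K},\qquad y^2+y+1=0.\tag{2}$$
They say that the characteristic is 2 and that $x$ has order $3^{K+1}$. Since 2 is a primitive root modulo every power of 3, they are solvable over GF($q$) exactly when
$$q=2^s\quad\text{with}\quad 2\cdot3^K\mid s.\tag{3}$$
Repeated cubing imposes (2) with one input and size $O(K)$. This gives a network with four sources and $O(K)$ gains. The next two sections use more sources to save a logarithmic factor.

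## IV. Evaluating Many Path Gains at Once

In this section and the next, $\ell$ is a power of two that exceeds a sufficiently large absolute constant, and
$$n=\ell^{14},\qquad k=10^{4\log n}.$$
Note that $n\le k\le n^{14}$.

### A. A graph with unique paths

Let $U=(\mathbb Z/\ell^3\mathbb Z)^2$, and put $\gamma(a)=(a,a^2)\in U$ for $0\le a<\ell$. Following the alternating construction of [12], define a graph $\Gamma$ with layers $0,\dots,2\ell$, each a copy of $U\times U$.

- From an even layer to the next, there are *marked* edges $(y,z)\to(y+\gamma(a),z)$ for $0\le a<\ell$.
- From an odd layer to the next, there are edges $(y,z)\to(y,z+\gamma(b))$ for $0\le b<\ell$.

A path from layer 0 to layer $2\ell$ is *straight* if it uses a single value of $a$ and a single value of $b$. There are $2n$ edges, $n$ marked edges and $n$ straight paths. Each straight path has $\ell$ marked edges. Each marked edge lies on $\ell$ straight paths, one for each $b$.

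**Lemma 3:** A straight path is the only path between its endpoints. Two distinct straight paths share at most one marked edge.

*Proof:* Suppose a path using $a_1,\dots,a_\ell$ has the same endpoints as a straight path using $a$. Then $\sum a_i\equiv\ell a$ and $\sum a_i^2\equiv\ell a^2$ modulo $\ell^3$. All four quantities lie in $[0,\ell^3)$, so the congruences are equalities. Hence $\sum(a_i-a)^2=0$. The same argument applies to $b$.

Distinct straight paths through a marked edge leaving layer $2i$ have parameters $b\ne b'$. In layer $2j$, the first entries of their $z$-coordinates differ by $(j-i)(b-b')$. This is nonzero modulo $\ell^3$ when $j\ne i$. ∎

Let $H$ be the $n\times n$ incidence matrix with marked edges as rows and straight paths as columns.

**Lemma 4:** For some $r$ with $n/8\le r\le n$, the matrix $H$ has an $r\times r$ submatrix $A$ with $|\det A|\ge\ell^{n/32}$.

*Proof:* By Lemma 3, each row of $H^TH$ has diagonal entry $\ell$, exactly $\ell(\ell-1)$ entries equal to 1, and zeros elsewhere. The eigenvalues are nonnegative, their sum is $n\ell$, and the sum of their squares is at most $2n\ell^2$.

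Let $r$ be the number of eigenvalues that are at least $\ell/2$. These sum to at least $n\ell/2$, so the Cauchy–Schwarz inequality gives $r\ge n/8$.

By the Cauchy–Binet formula, the sum of the squared $r\times r$ minors of $H$ is the $r$-th elementary symmetric function of the eigenvalues. It is therefore at least $(\ell/2)^{n/8}$. There are at most $4^n$ such minors, so one has absolute value at least $2^{-n}(\ell/2)^{n/16}\ge\ell^{n/32}$. ∎

Fix this matrix $A$, and index its rows and columns by $[r]$. It is a 0–1 matrix with row and column sums at most $\ell$.

### B. Avoiding interference

To read the gain of a straight path, we inject an input at its first vertex and inspect its last vertex. Other inputs arrive there too, and treating each of them separately would be too expensive. The following lemma lets many copies of $\Gamma$ share this cost. It is a bipartite form of the construction in [13, Section 2.2], and we include the proof for our parameters.

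**Lemma 5:** There are an integer $J$ with $k^2/(2n)\le J\le k^2/n$ and maps $\phi_g,\psi_g:[n]\to[k]$, for $g\in[J]$, such that
$$(\phi_{g'}(i),\psi_{g'}(j))=(\phi_g(P),\psi_g(P))\quad\Longrightarrow\quad g'=g,\ \ i=j=P.$$

*Proof:* Let $\lambda=4\log n$, and identify $[k]$ with $\{0,\dots,9\}^\lambda$. Call a pair of words $(a,b)$ *clean* if they agree in at most $\lambda/5$ positions. By Markov's inequality, at least half of all pairs are clean.

The binary entropy of $1/5$ is less than $3/4$. The Gilbert–Varshamov bound therefore gives a binary linear code of length $\lambda$ with $n$ words, whose nonzero words have weight greater than $\lambda/5$.

Let a codeword $c$ act on $(a,b)$ by exchanging the letters of $a$ and $b$ on the support of $c$. Denote the result by $(a^c,b^c)$. This action preserves cleanness. If $c\ne c'$, then $a^c$ and $b^{c'}$ agree on the support of $c+c'$, so $(a^c,b^{c'})$ is not clean. In particular, every orbit of clean pairs has $n$ elements.

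Let $J$ be the number of these orbits, and choose $(a_g,b_g)$ in the $g$-th orbit. Identify $[n]$ with the code, and put $\phi_g(c)=a_g^c$ and $\psi_g(c)=b_g^c$. The pair $(\phi_g(P),\psi_g(P))$ is clean, so the stated equality forces $i=j$. Since the orbits are disjoint and have $n$ elements each, it also forces $g'=g$ and $i=P$. ∎

### C. The algorithm

Identify the straight paths with $[n]$. Given labels on the edges of $\Gamma$, the gain of a path is the product of its labels.

**Algorithm 2: Reading Path Gains**

*Input:* $J$ copies of $\Gamma$, with each edge $e$ of copy $g$ labelled by an unknown $x_{g,e}$, possibly the constant 1.

1. For each copy $g$ and each vertex $v$ of layer 0, form $\mathbf r_{g,v}=\sum X_{\phi_g(P)}$, summed over the straight paths $P$ starting at $v$.
2. For the later layers, in order, form $\mathbf r_{g,v}=\sum_{e=(u,v)}x_{g,e}\,\mathbf r_{g,u}$.
3. For each $b\in[k]$, form $\mathbf y_b=\sum\mathbf r_{g,\mathrm{end}(P)}$, summed over the pairs $(g,P)$ with $\psi_g(P)=b$.
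4. Introduce new unknowns $z_{ab}$ for $a,b\in[k]$, and test $\mathbf y_b=\sum_az_{ab}X_a$ for each $b$.

*Output:* A program with $k$ inputs and size $O(Jn+k^2)=O(k^2)$.

**Theorem 6:** Let $L\ge k^2$. Let $x^{(g)}_a$ and $y^{(g)}_b$, for $g\in[L]$ and $a,b\in[r]$, be unknowns, not necessarily distinct. A program with $k$ inputs and size $O(Ln)$ imposes all the equations
$$y^{(g)}_b=\prod_{a=1}^r\bigl(x^{(g)}_a\bigr)^{A_{ab}}.$$

*Proof:* The tests of Algorithm 2 say exactly that $z_{ab}$ is the coefficient of $X_a$ in $\mathbf y_b$. Let $T_g(i,j)$ be the sum of the gains of all paths in copy $g$ from the start of straight path $i$ to the end of straight path $j$. Then
$$z_{ab}=\sum_{(g',i,j):\ \phi_{g'}(i)=a,\ \psi_{g'}(j)=b}T_{g'}(i,j).$$
For $(a,b)=(\phi_g(P),\psi_g(P))$, Lemma 5 leaves only the term $T_g(P,P)$. By Lemma 3, this is the gain of $P$ in copy $g$.

In copy $g$, label the edge corresponding to row $a$ of $A$ by $x^{(g)}_a$, and label all other edges by 1. Equate $y^{(g)}_b$ to the unknown that holds the gain of the path corresponding to column $b$. Run the algorithm $\lceil L/J\rceil$ times, giving unused copies the label 1. The total size is $O(Ln+k^2)=O(Ln)$. ∎

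An output of one copy may be a label in another copy of the same run. This creates no cycle in the network, because the connection is an equation between unknowns.

## V. Large Powers from Path Gains

Chaining $L$ copies of Theorem 6 applies $A^L$ to the exponents of $r$ unknowns. The determinant of $A^L$ is large, but we need a large power of a single unknown. We obtain one by perturbing $A^L$ slightly.

### A. A perturbation

**Lemma 7:** Let $L\ge n^2$ and $R=L^3$. There is an integer matrix $B$ with entries in $[-R,R]$ such that $C=A^L+B$ satisfies:

1. $|\det C|\ge|\det A|^L$;
2. the first $r-1$ columns $c_1,\dots,c_{r-1}$ of $C$ are linearly independent modulo every prime.

*Proof:* For any $B$ with entries in this range, the entries of $C$ have absolute value at most $2\ell^L$. Its minors therefore have absolute value at most $(2r\ell^L)^r\le2^{L^2}$. A nonzero minor thus has at most $L^2$ prime factors.

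We perturb columns $j=1,\dots,r-1$ in turn. Suppose $c_1,\dots,c_{j-1}$ are independent modulo every prime. Add a uniformly random vector $\epsilon\in\{-R,\dots,R\}^r$ to column $j$, and put $Q=2R+1$.

The determinant is an affine function of $\epsilon$. For at least one of $\epsilon$ and $-\epsilon$, its absolute value does not decrease. This event therefore has probability at least $1/2$.

Call a prime $p$ *bad* if $c_j$ lies in the span of $c_1,\dots,c_{j-1}$ modulo $p$. It suffices to show that a bad prime exists with probability less than $1/2$. The span has codimension at least 2, so on it some two coordinates are determined by the others. Hence
$$\Pr[p\text{ is bad}]\le\bigl(\lceil Q/p\rceil/Q\bigr)^2.\tag{4}$$
Since $\sum_pp^{-2}<0.453$, the primes $p\le Q$ contribute at most $0.453+O((\log Q)/Q)<0.46$.

For the larger primes, fix a nonzero minor $\delta$ of order $j-1$ in the first $j-1$ columns, with $\delta=1$ if $j=1$. By (4), the primes $p>Q$ dividing $\delta$ contribute at most $L^2/Q^2$.

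Choose two rows $a,a'$ outside this minor. Let $\delta_a$ and $\delta_{a'}$ be the minors obtained by adding column $j$ and the respective row. Every bad prime divides both. They equal $\pm\delta\epsilon_a$ and $\pm\delta\epsilon_{a'}$, respectively, plus terms involving neither $\epsilon_a$ nor $\epsilon_{a'}$. In particular, $\Pr[\delta_a=0]\le1/Q$.

Now fix all coordinates except $\epsilon_{a'}$, with $\delta_a\ne0$. At most $L^2$ primes divide $\delta_a$. Each of them that exceeds $Q$ and does not divide $\delta$ divides $\delta_{a'}$ for at most one value of $\epsilon_{a'}$. Altogether, a bad prime larger than $Q$ exists with probability at most $(2L^2+1)/Q<0.04$. ∎

### B. Imposing a power

**Theorem 8:** Let $L\ge k^2$, and let $M$ be an integer with $1\le M\le\ell^{nL/32}$. A program with $k$ inputs and size $O(Ln)$ imposes the conditions $x\ne0$ and $y=x^M$.

*Proof:* Take $B$ and $C$ from Lemma 7, and put $\Delta=|\det C|$. By Lemma 4, $\Delta\ge M$. Define
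$$\rho(u)=\pm\det(c_1,\dots,c_{r-1},u),\qquad u\in\mathbb Z^r,$$
with the sign chosen so that $\rho(c_r)=\Delta$. The coefficients of $\rho$ have no common prime factor, so $\rho(u')=1$ for some $u'$. Then $c_1,\dots,c_{r-1},u'$ is a basis of $\mathbb Z^r$.

Introduce nonzero unknowns $\xi=(\xi_1,\dots,\xi_r)$, and write $\xi^u=\prod_a\xi_a^{u_a}$. With $\xi^{(0)}=\xi$, use Theorem 6 to impose
$$\xi^{(j+1)}_b=\prod_a\bigl(\xi^{(j)}_a\bigr)^{A_{ab}},\qquad 0\le j<L.$$
It follows that $(\xi^{(j)})^u=\xi^{A^ju}$. Next impose
$$\xi^{c_b}=\xi^{(L)}_b\prod_a\xi_a^{B_{ab}}=1,\qquad 1\le b<r.\tag{5}$$
By repeated squaring, this costs $O(r^2\log L)$, which is $O(Ln)$ because $L\ge n^2$.

The solutions of (5) are exactly those with $\xi^u=\tau^{\rho(u)}$ for all $u$, where $\tau$ is an arbitrary nonzero field element. It remains to compute $\tau^M$ in size $O(Ln)$. The case $M=1$ then also supplies $\tau$, and we impose $x=\tau$ and $y=\tau^M$.

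Choose $u\in\mathbb Z^r$ with $\rho(u)=M$, and write $u=C\theta$ with $\theta$ rational. Then $\theta_r=M/\Delta$. After subtracting integer multiples of $c_1,\dots,c_{r-1}$ from $u$, we may assume $\theta\in[0,1]^r$. Define
$$w_0=u,\qquad w_j=\lfloor A^{L-j}\theta\rfloor\quad(1\le j\le L),$$
with floors taken entrywise. Put $u_j=w_j-Aw_{j+1}$ for $0\le j<L$, and $u_L=w_L$. The sum $\sum_jA^ju_j$ telescopes to $u$, so
$$\tau^M=\prod_{j=0}^L\bigl(\xi^{(j)}\bigr)^{u_j}.\tag{6}$$

Writing $\{\cdot\}$ for the entrywise fractional part, we have
$$u_0=B\theta+A\{A^{L-1}\theta\},\qquad u_j=A\{A^{L-j-1}\theta\}-\{A^{L-j}\theta\}\quad(1\le j<L).$$
The entries of $u_0$ have absolute value at most $rR+\ell$, so the factor $j=0$ in (6) costs $O(r\log L)$. The entries of $u_1,\dots,u_L$ are integers in $(-1,\ell]$.

The rest of (6) is therefore a product of $Lr$ unknowns with exponents in $\{0,\dots,\ell\}$. As in [15], let $\pi_i$ be the product of those unknowns whose exponent is at least $i$. Computing $\pi_\ell,\dots,\pi_1$ in this order, and then $\pi_1\cdots\pi_\ell$, takes $O(Lr+\ell)$ multiplications. ∎

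### C. The networks

**Theorem 9:** There is an absolute constant $c>0$ with the following property. For all sufficiently large $N$ and all $4\le h\le N$, there are a network $G_{N,h}$ and an integer $K\ge cN\log h$ such that:

1. $G_{N,h}$ has at most $N$ edge-to-edge gains, at most $h$ sources and in-degree at most 3;
2. $G_{N,h}$ is solvable over GF($q$) if and only if $q$ is a power of $2^{2\cdot3^K}$.

*Proof:* For $h$ below any fixed constant, the example of Section III-C suffices. Otherwise, let $\ell$ be the largest power of two with $\ell^{500}\le h$. Then $\log\ell=\Omega(\log h)$ and $k+3\le\ell^{196}+3\le h$.

For $L\ge k^2$, let $K$ be the largest integer with $3^K\le\ell^{nL/32}$. Impose (2) using Theorem 8, and apply Theorem 2. The resulting network is solvable exactly over the finite fields (3). It has at most $C_0Ln$ gains for an absolute constant $C_0$.

Take $L=\lfloor N/(C_0n)\rfloor$. Since $N\ge\ell^{500}$ and $\ell$ is large, we have $L\ge\ell^{392}\ge k^2$, as required. Finally, $K=\Omega(nL\log\ell)=\Omega(N\log h)$. ∎

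## VI. Bounds on Formulations and Field Size

### A. Solutions in small fields

The *degree* of an affine algebraic set is the sum of the degrees of all its irreducible components. We use two forms of the Bézout inequality [16], [17]. Intersecting a set $W$ with one hypersurface of degree at most $d$ multiplies its degree by at most $d$. Intersecting it with any number of such hypersurfaces multiplies its degree by at most $d^{\dim W}$.

**Lemma 10:** Let $W$ be a nonempty algebraic set of degree at most $D$ over an algebraically closed field.

1. If $\Sigma$ is a set of more than $D$ field elements, there are at most $\dim W$ linear forms with coefficients in $\Sigma$ that have between 1 and $D$ common zeros in $W$.
2. If $W$ is defined over GF($p$), it has a point over a field with at most $(pD)^D$ elements.

*Proof:* Suppose $\dim W>0$. For each component of positive dimension, intersect its projective closure with the hyperplane at infinity. These intersections have at most $D$ irreducible components in total. Choose a point in each.

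A nonzero polynomial of degree at most $D$ cannot vanish on a Cartesian power of $\Sigma$. Hence some linear form with coefficients in $\Sigma$ is nonzero at all the chosen points. Its hyperplane meets the closure of a component of dimension $t>0$ in dimension $t-1$. The part of this intersection at infinity has smaller dimension, and is empty if $t=1$.

The affine section of $W$ is thus nonempty, has smaller dimension, and has degree at most $D$. Repeating the step proves part 1.

For part 2, take $\Sigma=\mathrm{GF}(Q)$, where $Q$ is a power of $p$ with $D<Q\le pD$. The map $z\mapsto z^Q$ permutes the common zeros found in part 1. Each of them is therefore defined over GF($Q^j$) for some $j\le D$. ∎

### B. Lower bound for formulations

**Theorem 11:** Consider any formulation of $G_{N,h}$. Suppose its linear equations leave $v$ free variables, and it has $m$ further equations, each of degree at most $d\ge2$. Then
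$$\min(v,m)\cdot\log d=\Omega(N\log h).$$

*Proof:* The solution set over the algebraic closure of GF(2) is nonempty and has degree at most $D=d^{\min(v,m)}$. By Lemma 10, the network is solvable over a field of size at most $(2D)^D\le2^{D^2}$. Theorem 9 gives $D^2\ge2\cdot3^K$, and the claim follows by taking logarithms. ∎

For $h=N$, the path gain system therefore retains $\Omega(N\log N)$ variables and $\Omega(N\log N)$ quadratic equations under every simplification that keeps it a formulation of degree 2. Also, any formulation of $G_{N,N}$ with $O(N)$ variables has degree $N^{\Omega(1)}$.

### C. Matching upper bounds

**Theorem 12:** Let $G$ have at most $N$ gains and at most $h$ sources, where $N,h\ge2$.

1. If $G$ is solvable over a finite field of characteristic 2, it is solvable over such a field of size $2^{2^{O(N\log h)}}$.
2. If $G$ is solvable over any finite field, it is solvable over one of size $2^{2^{O(N\log N)}}$.

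*Proof:* For part 1, use system (1), with gains $\alpha$ and coding vector entries $f$ as variables. The embedding $(\alpha,f)\mapsto(\alpha,f,\alpha\otimes f)$ makes every equation linear. Its image is an affine chart of a Segre variety of degree at most
$$\binom{N+Nh}{N}=2^{O(N\log h)}.$$
The embedded solution set has no larger degree, and Lemma 10 applies.

For part 2, use the edge-to-edge gain system. Its solution set has degree at most $D=N^N$ in every characteristic. By Lemma 10, it suffices to find a prime $p$ with $\log p\le N^{O(N)}$ such that the system has a zero over the algebraic closure of GF($p$).

We use [18, Theorem 2.1]. Suppose $\sigma$ integer polynomials in $\nu$ variables have degree at most $d$, coefficients of absolute value at most $e^\eta$, and a finite number $T\ge0$ of common complex zeros. Then there is a positive integer $\mathfrak A$ with
$$\ln\mathfrak A\le(11\nu+4)d^{3\nu+1}\eta+(55\nu+99)\ln\bigl((2\nu+5)\sigma\bigr)d^{3\nu+2}$$
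such that, for every prime $p\nmid\mathfrak A$, they have exactly $T$ common zeros over the algebraic closure of GF($p$).

If our system has no complex zero, this gives $\log\mathfrak A\le N^{O(N)}$, and the characteristic of the given solution divides $\mathfrak A$.

Otherwise, use Lemma 10 with $\Sigma=\{0,\dots,D\}$ to add at most $N$ linear equations that leave a finite, nonempty complex zero set. Again $\log\mathfrak A\le N^{O(N)}$, and any prime factor of $\mathfrak A+1$ will do. ∎

### D. Summary

Table I compares the formulations. By Theorem 11 with $h=N$, the edge-to-edge gain formulation minimizes the worst-case value of $v\log d$ up to a constant factor.

**Table I.** Formulations for networks with $N$ gains and $h$ sources.

| Formulation | Variables | Degree |
|---|---|---|
| Edge-to-edge gains | $N$ | at most $N$ |
| Path gains, unsimplified | one per path | 2 |
| Gains and coding vectors | at most $N(h+1)$ | 2 |
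| Any formulation of $G_{N,h}$ | $\Omega(N\log h/\log d)$ | $d\ge2$ |

## VII. Conclusion

We have shown that the worst-case field size for scalar linear coding on acyclic networks with $N$ edge-to-edge gains is $2^{2^{\Theta(N\log N)}}$. In characteristic 2 with at most $h$ sources, $4\le h\le N$, it is $2^{2^{\Theta(N\log h)}}$. As a consequence, the reduction to degree 2 achieved by path gains cannot always be combined with $O(N)$ variables, by any method.

The results are asymptotic, and we have not optimized the constants, which are large. For degree 2, the worst-case number of variables lies between $\Omega(N\log h)$ and $O(Nh)$, and we do not close this gap. By Theorem 12, a better lower bound cannot come from the size of the smallest field alone.

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

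[2] S.-Y. R. Li, R. W. Yeung and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[4] A. T. Subramanian and A. Thangaraj, "Path gain algebraic formulation for the scalar linear network coding problem," arXiv:0807.1158.

[5] X. Xu, S. Thakor and Y. L. Guan, "Reduced functional dependence graph and its applications," arXiv:1201.2231.

[6] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] A. Rasala Lehman and E. Lehman, "Network coding: Does the model need tuning?" in *Proc. SODA*, 2005.

[8] R. Dougherty, C. Freiling and K. Zeger, "Linear network codes and systems of polynomial equations," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

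[9] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[10] J. Bell, D. Funk, B. D. Kim and D. Mayhew, "Effective versions of two theorems of Rado," arXiv:1802.10262.

[11] V. Strassen, "Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten," *Numer. Math.*, vol. 20, 1973.

[12] W. Hesse, "Directed graphs requiring large numbers of shortcuts," in *Proc. SODA*, 2003.

[13] N. Alon, A. Moitra and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," arXiv:1111.0253.

[14] W. Eberly, M. Giesbrecht and G. Villard, "On computing the determinant and Smith form of an integer matrix," in *Proc. FOCS*, 2000.

[15] A. C. Yao, "On the evaluation of powers," *SIAM J. Comput.*, vol. 5, 1976.

[16] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

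[17] J. Heintz and C. P. Schnorr, "Testing polynomials which are easy to compute," in *Proc. STOC*, 1980.

[18] C. D'Andrea, A. Ostafe, I. E. Shparlinski and M. Sombra, "Reductions modulo primes of systems of polynomial equations and algebraic dynamical systems," arXiv:1505.05814.
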